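\documentclass[oneside,reqno,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,amsthm,hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\outdeg}{\deg_{\mathrm{out}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[A short proof of linear convergence of distributed dual ascent]
{A short proof of linear convergence of dual ascent on directed graphs
with unreliable communications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Pang's theorem that distributed dual ascent on a
directed graph with unreliable links converges linearly for smooth
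functions, whether the nodes use proximal maps or affine minorants. The
proof rests on one identity and on the fact that the diameter of a
connected union of segments is at most their total length. It gives an
explicit rate.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Suppose that each node $i$ of a strongly connected directed graph
$G=(V,E)$ holds a convex function $f_i$ on $\R^m$ and a point
$\bar x_i\in\R^m$. The nodes wish to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^m}\ \sum_{i\in V}\Big[f_i(x)+\tfrac12\|x-\bar x_i\|^2\Big].
\end{equation}
They may send messages only in the direction of the edges, and a message
may fail to arrive.

When every $f_i$ vanishes, the task is to compute the mean of the
$\bar x_i$. Bof, Carli and Schenato \cite{BCS17} solve this case at a
linear rate by combining weighted gossip \cite{BBT10} with the exchange of
running sums \cite{HVD16}. With running sums, the content of a lost
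message can be regarded as waiting on its edge until a later message gets
through.

\subsection{Earlier dual ascent methods for \texorpdfstring{\eqref{eq:problem}}{(1.1)}}

Dykstra's algorithm \cite{Dyk83} is block coordinate ascent on a dual
problem \cite{Han88,GM89}. Pang used this fact to solve
\eqref{eq:problem} on undirected graphs \cite{Pan18a}, allowed affine
minorants in place of proximal maps \cite{Pan18b}, and established
convergence rates \cite{Pan18c}. In \cite{Pan18d}, Pang showed that the
method of \cite{BCS17} is also a dual ascent method, and extended it to
\eqref{eq:problem}. The main result of \cite{Pan18e}, Theorem~3.4 there,
is that this extension converges linearly when the $f_i$ have Lipschitz
gradients.

The only proof of that theorem known to us is the original one. It
compares the algorithm with an auxiliary sweep of exact proximal steps,
using a contraction estimate for affine minorants from \cite{Pan18b}. It
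then compares the auxiliary sweep with a dual optimizer, up to a consensus
error. Finally it splits into cases according to the size of that error,
and treats a large error by linear regularity and an extra half iteration.

\subsection{Contributions of this paper}

We prove the whole of \cite[Theorem~3.4]{Pan18e} without any of these
three stages. We attach a segment in $\R^m$ to each step of the
algorithm. The step improves the dual value by at least a constant times
the squared length of its segment. The segments join up, so their total
length $R$ bounds the distances between the iterates. Smoothness then
shows that the remaining gap is $O(R^2)$, and the theorem follows from the
Cauchy--Schwarz inequality. Proximal nodes and minorant nodes are handled
by the same inequality. As a by-product, the rate is explicit, and the
nodes need not all update their dual variables in the same iteration.

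Several ingredients are known. The identity \eqref{eq:gap} is the duality
gap calculation of \cite{GM89} and \cite[(3.4)]{Pan18e}, with no term
discarded and with the comparison point left free. Writing a dual method
in terms of minorants is familiar from bundle methods \cite{Kiw83} and
from \cite[Appendix~D]{LMH15}. The splitting of communications into
transfers of weight is from \cite{Pan18d}, and Lemma~\ref{lem:decrease} is
a variant of \cite[Lemma~3.3]{Pan18e}. Lemma~\ref{lem:diameter} can be
read as a quantitative form of \cite[Claim~3.4]{Pan18d}, where the
iterates are shown to agree if the dual value does not move. Bounding the
remaining error by the progress made over a window of iterations is a
standard plan; see \cite{LT93} for descent methods and \cite{NOOT09} for
averaging. What we add is the observation that the single quantity $R$
controls the consensus error and the error of the minorants together.

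\section{Preliminaries: The algorithm and its dual value}

From now on each $f_i:\R^m\to\R$ is convex and differentiable, and $f_i^*$
is its conjugate. Put $\bar m=\frac1{|V|}\sum_{i\in V}\bar x_i$. Up to an
additive constant, the objective of \eqref{eq:problem} is
\[
P(u):=\sum_{i\in V}f_i(u)+\frac{|V|}2\|u\|^2-|V|\langle\bar m,u\rangle .
\]
Let $x^*$ be its minimizer. The nodes are divided into a set $V_1$ that
uses proximal maps and a set $V_2$ that uses affine minorants.

A \emph{state} of the algorithm consists of the following data.
\begin{itemize}
\item Each $\alpha\in V\cup E$ has a \emph{weight} $s_\alpha\ge0$, which
is positive if $\alpha\in V$. If $s_\alpha>0$, then $\alpha$ has a
\emph{position} $x_\alpha\in\R^m$. An edge of weight zero is
\emph{empty}; it has no position and contributes zero to all sums.
\item Each $i\in V$ has a dual vector $z_i\in\R^m$ and an affine function
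$\ell_i\le f_i$ with gradient $z_i$. For $i\in V_1$ this function serves
only the analysis, and is defined by
$\ell_i=\langle z_i,\cdot\rangle-f_i^*(z_i)$.
\end{itemize}
These data are required to satisfy
\begin{equation}\label{eq:conserved}
\sum_{\alpha\in V\cup E}s_\alpha=|V|
\qquad\text{and}\qquad
\sum_{\alpha\in V\cup E}s_\alpha x_\alpha+\sum_{i\in V}z_i=|V|\bar m .
\end{equation}
For given weights, the dual of \eqref{eq:problem}, written as a
minimization, is
\begin{equation}\label{eq:dual}
F^*:=\inf_{\{z_i\},\{x_\alpha\}}\Big\{\sum_{i\in V}f_i^*(z_i)
+\sum_{\alpha\in V\cup E}\frac{s_\alpha}2\|x_\alpha\|^2
\ :\ \text{\eqref{eq:conserved} holds}\Big\}.
\end{equation}
Replacing $f_i^*(z_i)$ by $\ell_i^*(z_i)=-\ell_i(0)$ gives the \emph{dual
value} of a state,
\begin{equation}\label{eq:F}
F:=-\sum_{i\in V}\ell_i(0)
+\sum_{\alpha\in V\cup E}\frac{s_\alpha}2\|x_\alpha\|^2 .
\end{equation}
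A node $i\in V_1$ may start with $f_i^*(z_i)=\infty$. We then read
$\ell_i\equiv-\infty$ and $F=\infty$.

To \emph{transfer} a weight $w\in(0,s_\alpha]$ from $\alpha$ to $\beta$
means to set
\[
x_\beta\leftarrow\frac{wx_\alpha+s_\beta x_\beta}{w+s_\beta},\qquad
s_\beta\leftarrow s_\beta+w,\qquad s_\alpha\leftarrow s_\alpha-w .
\]

\begin{alg}\label{alg:main}
(Dual ascent \cite{Pan18e}) Start from any state. In iteration
$k=1,2,\dots$, perform some of the operations $A_i$, $C_i$ ($i\in V$) and
$B_{(i,j)}$ ($(i,j)\in E$) below, in any order and each at most once. A
superscript $k$ refers to the state after $k$ iterations.
\begin{itemize}
\item $A_i$ (\emph{send}). Put $w=s_i/(\outdeg(i)+1)$, and transfer the
weight $w$ from $i$ to each of its outgoing edges in turn.
\item $B_{(i,j)}$ (\emph{receive}). If the edge $(i,j)$ is not empty,
transfer all of its weight to $j$.
\item $C_i$ (\emph{update}). Let
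$\tau=f_i(p)+\langle\nabla f_i(p),\cdot-p\rangle$ be the tangent of $f_i$
at $p=x_i^{k-1}$. Put $\varphi=f_i$ if $i\in V_1$, and
$\varphi=\max\{\ell_i,\tau\}$ if $i\in V_2$. Replace $x_i,z_i,\ell_i$ by
\begin{align*}
x_i^+&=\argmin_{u}\Big[\varphi(u)
  +\frac{s_i}2\Big\|u-x_i-\frac{z_i}{s_i}\Big\|^2\Big],\\
z_i^+&=z_i+s_i(x_i-x_i^+),\\
\ell_i^+&=\varphi(x_i^+)+\langle z_i^+,\cdot-x_i^+\rangle .
\end{align*}
\end{itemize}
\end{alg}

Each operation produces a state. Indeed, transfers preserve
$\sum s_\alpha$ and $\sum s_\alpha x_\alpha$, and $C_i$ preserves
$s_ix_i+z_i$. The optimality condition for $x_i^+$ is
$z_i^+\in\partial\varphi(x_i^+)$, so $\ell_i^+\le\varphi\le f_i$, and
$\ell_i^+=\langle z_i^+,\cdot\rangle-f_i^*(z_i^+)$ if $i\in V_1$. Moreover
$\varphi\ge\max\{\ell_i,\tau\}$ for both kinds of node, so
\begin{equation}\label{eq:model}
\ell_i^+(x_i^+)\ \ge\ \max\{\ell_i(x_i^+),\,\tau(x_i^+)\}.
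\end{equation}
We shall not need to distinguish $V_1$ from $V_2$ again.

\begin{rem}\label{rem:dictionary}
(Algorithm~\ref{alg:main} and \cite{Pan18e}) Algorithms~2.1 and~2.2 of
\cite{Pan18e} are written in terms of $y_\alpha=s_\alpha x_\alpha$ and
running sums $\sigma,\rho$, with
\[
y_{(i,j)}=\sigma_{i,y}-\rho_{(i,j),y},\qquad
s_{(i,j)}=\sigma_{i,s}-\rho_{(i,j),s}.
\]
Our $z_i$, $x_i+z_i/s_i$ and $\ell_i^k$ ($i\in V_2$) are called
$[\mathbf z_i]_i$, $x_{temp}$ and $f_i^k$ there. Eliminating the
multipliers of the consensus constraints from the dual problem
\cite[(2.9)]{Pan18e} gives \eqref{eq:dual}, and our $F^k$ and $F^*$ are
the values $\tilde F_S^k(\mathbf z^k,\mathbf s^k)$ and $F_S^*$ of that
paper. Lines 14 and 20 of its Algorithm~2.2 print $z_i^+$ with the
opposite sign. We use the sign required by line 22 of the same algorithm,
which is also the sign in \cite{Pan18d}.
\end{rem}

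\begin{prop}\label{prop:gap}
(Gap identity) For every state with $F<\infty$ and every $u\in\R^m$,
\begin{equation}\label{eq:gap}
F+P(u)=\sum_{i\in V}\big[f_i(u)-\ell_i(u)\big]
+\sum_{\alpha\in V\cup E}\frac{s_\alpha}2\|x_\alpha-u\|^2 .
\end{equation}
Furthermore, $F^*=-P(x^*)$ for any choice of weights.
\end{prop}

\begin{proof}
To get \eqref{eq:gap}, write $\ell_i(u)=\ell_i(0)+\langle z_i,u\rangle$,
expand the squares, and use \eqref{eq:conserved}. Now take $u=x^*$ and
$\ell_i=\langle z_i,\cdot\rangle-f_i^*(z_i)$ for all $i$, so that $F$ is
the objective in \eqref{eq:dual}. The right side of \eqref{eq:gap} is
nonnegative. It vanishes for $x_\alpha=x^*$ and $z_i=\nabla f_i(x^*)$, and
this choice satisfies \eqref{eq:conserved} because $\nabla P(x^*)=0$.
\end{proof}

\section{Main result}

We study iterations $1,\dots,K$ of Algorithm~\ref{alg:main} under the
following hypotheses.

\begin{assumption}\label{assu}
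There are constants $s_{\min},L>0$ such that:
\begin{enumerate}
\item Every positive weight $s_\alpha^k$, $0\le k\le K$, is at least
$s_{\min}$.
\item Every $\nabla f_i$ is Lipschitz with constant $L$.
\item During iterations $1,\dots,K$, every $C_i$ is performed, and for
every edge $(i,j)$ an operation $A_i$ is followed, not necessarily at
once, by $B_{(i,j)}$.
\end{enumerate}
\end{assumption}

The hypotheses of \cite[Theorem~3.4]{Pan18e} imply these, with $1/L$ the
modulus of strong convexity of the $f_i^*$. That theorem asks in addition
that the first iteration consist of all the operations $C_i$, and that the
$A_i$ and $B_{(i,j)}$ in (3) belong to one iteration.

\subsection{Outline of proof}

By a \emph{step} we mean a single transfer or a single operation $C_i$.
Put
\[
N:=K(|V|+2|E|),\qquad
\epsilon:=\frac{s_{\min}}{1+\max_{i\in V}\outdeg(i)} .
\]
Iterations $1,\dots,K$ consist of at most $N$ steps. Within an iteration,
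node $i$ loses weight only in $A_i$, where it keeps and sends shares of
size at least $\epsilon$. An edge only receives such shares or is
emptied. Hence at every step, all positive weights and all transferred
weights are at least $\epsilon$.

Define the \emph{segment} $I\subset\R^m$ of a step, in terms of the state
just before it, by
\[
I:=\begin{cases}
[x_\alpha,x_\beta]&\text{for a transfer from $\alpha$ to $\beta$ with $s_\beta>0$},\\
\{x_\alpha\}&\text{for a transfer from $\alpha$ to an empty edge $\beta$},\\
[x_i,x_i^+]&\text{for the operation $C_i$}.
\end{cases}
\]
Each step creates one new position, and this position lies on $I$. Write
$|I|$ for the length of $I$, and let
\[
R:=\sum|I|,
\]
where the sum is over the steps of iterations $1,\dots,K$. We show that
$R^2=O(F^0-F^K)$ and that $F^K-F^*=O(R^2)$. Both bounds come from choosing
the point $u$ in \eqref{eq:gap}.

\subsection{The proof}

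\begin{lem}\label{lem:decrease}
Suppose Assumption~\ref{assu}(1) holds and $F^0<\infty$. Then a step with
segment $I$ decreases $F$ by at least $\frac\epsilon4|I|^2$.
\end{lem}

\begin{proof}
Let $u$ be the position created by the step, and compare \eqref{eq:gap}
at this $u$ before and after the step. For a transfer of $w$ from $\alpha$
to $\beta$, the decrease in $F$ is
\[
\frac w2\|x_\alpha-u\|^2+\frac{s_\beta}2\|x_\beta-u\|^2 .
\]
This is at least $\frac\epsilon4\|x_\alpha-x_\beta\|^2$ if $s_\beta>0$,
while both it and $|I|$ are zero if $s_\beta=0$. For $C_i$, the decrease
is
\[
\ell_i^+(u)-\ell_i(u)+\frac{s_i}2\|x_i-u\|^2
\overset{\eqref{eq:model}}{\ge}\frac\epsilon2|I|^2 .\qedhere
\]
\end{proof}

Let $X$ be the set of all positions held by the nodes at any time from the
start of iteration $1$ to the end of iteration $K$, together with the
final positions $x_\alpha^K$ of the nonempty edges.

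\begin{lem}\label{lem:diameter}
Suppose Assumption~\ref{assu}(3) holds. Then any two points of $X$ are at
distance at most $R$.
\end{lem}

\begin{proof}
Let $\Gamma$ be the union of the segments of all the steps. Two points in
one connected component of $\Gamma$ are joined by a chain of distinct
segments, each meeting the next, so their distance is at most $R$. It thus
suffices to show that $X$ lies in one component.

Node $i$ moves only along segments, and at least one segment, that of
$C_i$, contains a position of $i$. So all positions of $i$ lie in one
component $\Gamma_i$.

An edge $(i,j)$ gets a new position only by a transfer from $i$, whose
segment contains both that position and $x_i$. So after the first $A_i$,
the edge is always either empty or positioned in $\Gamma_i$. The first
$B_{(i,j)}$ after this $A_i$ finds the edge nonempty, so its segment meets
both $\Gamma_i$ and $\Gamma_j$. Hence $\Gamma_i=\Gamma_j$. Since $G$ is
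connected, all the $\Gamma_i$ coincide, and this component contains $X$.
\end{proof}

We can now prove linear convergence. Smoothness enters only through the
elementary inequality \cite[Lemma~1.2.3]{Nes04}
\begin{equation}\label{eq:smooth}
h(v)\le h(q)+\langle\nabla h(q),v-q\rangle+\frac L2\|v-q\|^2
\qquad(q,v\in\R^m),
\end{equation}
which holds whenever $\nabla h$ is Lipschitz with constant $L$.

\begin{thm}\label{thm:main}
Under Assumption~\ref{assu}, Algorithm~\ref{alg:main} satisfies
\[
F^K-F^*\le\frac{M}{M+1}\,\big(F^0-F^*\big),
\qquad\text{where }M:=\frac{2(4L+1)|V|N}{\epsilon}.
\]
\end{thm}

\begin{proof}
We may assume $F^0<\infty$. Fix any $u\in X$. For a node $i$, put
$g=f_i-\ell_i^K\ge0$. The function $\ell_i^K$ was produced by the last
operation $C_i$. Let $\tau$ be the tangent used in that operation, $p$ its
point of tangency, and $q$ the position created. Both $p$ and $q$ lie in
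$X$, so Lemma~\ref{lem:diameter} gives
\[
g(q)\overset{\eqref{eq:model}}{\le}f_i(q)-\tau(q)
\overset{\eqref{eq:smooth}}{\le}\frac L2\|q-p\|^2\le\frac L2R^2 .
\]
Add the inequalities \eqref{eq:smooth} for $h=g$ at $v=u$ and at
$v=2q-u$. The linear terms cancel, and since $g\ge0$,
\[
g(u)\le g(u)+g(2q-u)\le2g(q)+L\|u-q\|^2\le2LR^2 .
\]
Also $\|x_\alpha^K-u\|\le R$ whenever $s_\alpha^K>0$, and the weights sum
to $|V|$. Therefore Proposition~\ref{prop:gap} yields
\[
F^K-F^*\le F^K+P(u)\le\Big(2L+\frac12\Big)|V|R^2 .
\]
On the other hand, by the Cauchy--Schwarz inequality and
Lemma~\ref{lem:decrease},
\[
R^2\le N\sum|I|^2\le\frac{4N}\epsilon\big(F^0-F^K\big).
\]
Hence $F^K-F^*\le M(F^0-F^K)$. Adding $M(F^K-F^*)$ to both sides completes
the proof.
\end{proof}

By Remark~\ref{rem:dictionary}, this proves \cite[Theorem~3.4]{Pan18e}
with $\gamma_5=M/(M+1)\in(0,1)$. The constant depends only on $G$, $K$,
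$L$ and $s_{\min}$.

\begin{rem}
(Primal convergence) Suppose Assumption~\ref{assu} holds, with the same
constants, for each successive block of $K$ iterations. Since the starting
state was arbitrary, Theorem~\ref{thm:main} applies to every block. As $F$
is nonincreasing, \eqref{eq:gap} with $u=x^*$ gives
\[
\frac{s_{\min}}2\|x_i^k-x^*\|^2\le F^k-F^*
\le\Big(\frac M{M+1}\Big)^{\lfloor k/K\rfloor}\big(F^0-F^*\big)
\qquad(i\in V,\ k\ge0).
\]
If $F^0=\infty$, one counts from iteration $K$ instead: by then every
$C_i$ has been performed, so $F^K<\infty$. Numerical experiments showing
this linear convergence are reported in \cite[Section~4]{Pan18e}.
\end{rem}

\end{document}
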